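\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sE}{\mathsf E}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sF}{\mathsf F}
\newcommand{\bD}{\bar{\mathsf D}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cpi}{\check\pi}
\newcommand{\rd}{\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

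\title{The convergence rate of the Kick-Kac teleportation sampler,\\ up to universal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kick-Kac teleportation sampler of Douc, Durmus, Enfroy and Olsson is a non-reversible Markov chain that follows a base kernel outside a given set and a teleportation kernel inside it. It is known to be geometrically ergodic, at an unspecified rate, under drift and minorization conditions. We introduce a constant $\Gamma$, defined by a Poincar\'e inequality for the teleportation kernel weighted by exponential moments of the excursion lengths. When both kernels are reversible with nonnegative spectrum and the target has no atoms, $\Gamma$ is the rate of convergence from warm starts, up to universal constants. No drift or minorization condition is needed, and an explicit convergence bound holds for non-reversible kernels too. For arbitrary kernels we also give necessary and sufficient conditions for geometric ergodicity in a weighted norm, and we construct a drift function for the sampler from those of the two kernels, which was left as an open question.
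\end{abstract}

\section{Introduction}

We study how fast the \emph{Kick-Kac teleportation} (KKT) process of Douc, Durmus, Enfroy and Olsson \cite{DDEO} approaches equilibrium. Let $\pi$ be a target distribution on a measurable space $(\sE,\mathcal E)$, let $P$ be a $\pi$-invariant \emph{base kernel}, and let $\sC$ be a set with $\pi(\sC)>0$. Let $Q$ be a \emph{teleportation kernel} on $\sC$ that preserves $\pi_\sC=\pi(\cdot\cap\sC)/\pi(\sC)$. The state of the process is a pair $(Y_n,Z_n)\in\sE\times\sC$, made of the current position and the last position in $\sC$. A move proposed by $P$ is kept if it lands outside $\sC$. Otherwise $Z_n$ makes one $Q$-step and $Y_n$ joins it. The transition kernel is therefore
\begin{equation}\label{eq:R}
Rh(y,z)=\int_{\sC^c}P(y,\rd y')\,h(y',z)+P(y,\sC)\int_\sC Q(z,\rd z')\,h(z',z').
\end{equation}
Kac's formula shows that $R$ has an invariant distribution $\cpi$ with first marginal $\pi$.

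The convergence theorem of \cite[Theorem~3.8]{DDEO} assumes that there are finite functions $V_P,V_Q\ge1$, a set $\sD\subset\sC$, a probability measure $\nu$ and constants $\lambda\in(0,1)$ and $b,\epsilon>0$ such that
\begin{gather}
PV_P\le\lambda V_P+b\one_\sC,\qquad \sup\nolimits_\sC V_P<\infty,\label{eq:oldP}\\
QV_Q\le\lambda V_Q+b\one_\sD,\qquad \sup\nolimits_\sD V_Q<\infty,\label{eq:oldQ}\\
Q(z,\cdot)\ge\epsilon\nu\ \text{ for } z\in\sD,\qquad \nu(\sD)>0,\qquad \inf\nolimits_{z\in\sD}P(z,\sC)>0.\label{eq:oldD}
\end{gather}
Its conclusion is that $\tv{R^n((y,z),\cdot)-\cpi}\le C\rho^nV_P(y)V_Q(z)$ for some $C<\infty$ and $\rho<1$. This does not say how $\rho$ depends on $P$, $Q$ and $\sC$, nor which of the assumptions are needed. We address both questions. We define a number $\Gamma\in[0,1]$ by a weighted Poincar\'e inequality for $Q$. When $P$ and $Q$ are positive operators (for instance, lazy versions of Metropolis--Hastings kernels) and $\pi_\sC$ has no atoms, we prove that the exponential rate $r(R)$ of convergence from warm starts satisfies
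\[
10^{-5}\,\Gamma\le r(R)\wedge1\le12\,\Gamma .
\]
The numerical constants have not been optimized. They do not depend on the state space, the kernels or the set $\sC$.

The teleportations form a Markov renewal process, so the closest earlier results come from renewal theory. For scalar renewal sequences, Baxendale \cite{Bax} and Bednorz \cite{Bed} give quantitative versions of Kendall's theorem. Baxendale also shows that for a reversible positive chain the tail of the regeneration time controls the rate with no loss, and that result is the model for ours. It does not apply to $R$, which is in general non-reversible even when $P$ and $Q$ are reversible. Exponential convergence for Markov renewal processes is proved by Andral, Douc, Marival and Robert \cite{IMC} for a related sampler, under a uniform exponential moment, and by Chan, Heydenreich and Jansen \cite{CHJ} under a moment condition on partial sums. These are sufficient conditions based on small sets, and they do not identify the rate. Rates computed from one-step small sets can be very conservative \cite{QH}. When the holding times are exponential, as in importance tempering \cite{Zhou}, the process is a reversible Markov chain whose rate is an ordinary spectral gap. The holding times of the KKT process have no such form. We are not aware of an earlier two-sided estimate of its rate.

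Several of our tools are borrowed. We use an operator renewal equation, as in \cite{Sarig}, and the Dirichlet form of the multiplicative reversiblization \cite{Fill}. We pass from a resolvent bound to a decay bound by Parseval's identity, following quantitative proofs of the Gearhart--Pr\"uss theorem \cite{HS}. We also use the classical fact that stationary hitting times of positive chains are mixtures of geometric laws \cite{Keilson}, and an argument of Cheeger type \cite{LS}.

Our contributions are
\begin{itemize}
\item an explicit convergence bound for the KKT process that requires no small set, no drift condition and no reversibility;
\item a matching bound in the other direction, which determines the rate for positive kernels;
\item necessary and sufficient conditions that replace \eqref{eq:oldP}--\eqref{eq:oldD} for arbitrary kernels;
\item a drift function for $R$ outside $\sD\times\sD$ built from $V_P$ and $V_Q$, which answers the question raised after \cite[Theorem~3.8]{DDEO}.
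\end{itemize}

\subsection*{Outline of the paper}

Section~\ref{sec:kac} collects consequences of Kac's formula. Section~\ref{sec:rate} defines $\Gamma$ and proves the main result, Theorem~\ref{thm:main}. Its first half follows from a bound for arbitrary kernels (Theorem~\ref{thm:upper}), which involves an aperiodicity coefficient, and from the fact that this coefficient is at least $3/8$ when $P$ is positive (Proposition~\ref{prop:positive}). Its second half is proved in Section~\ref{sec:converse}. Section~\ref{sec:general} gives the general criterion (Theorem~\ref{thm:general}) and the drift function (Corollary~\ref{cor:drift}). In Section~\ref{sec:examples} we bound $\Gamma$ in concrete situations, including one in which \eqref{eq:oldP} fails. Notation and quoted results are in Appendix~\ref{app:notation}, and two technical lemmas are proved in Appendix~\ref{app:proofs}.

\section{Kac's formula and excursion lengths}\label{sec:kac}

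Let $(X_n)$ be the chain with kernel $P$, with law $\PP_x$ when $X_0=x$, and set
\[
\sigma=\inf\{n\ge1:X_n\in\sC\},\qquad \tau=\inf\{n\ge0:X_n\in\sC\}.
\]
The two standing assumptions of \cite{DDEO} are in force throughout.
\begin{enumerate}[label=\textsf{(A\arabic*)}]
\item\label{A1} $\pi P=\pi$, and $\PP_x(\sigma<\infty)>0$ for $\pi$-almost every $x$.
\item\label{A2} $\pi_\sC Q=\pi_\sC$.
\end{enumerate}
By \cite[Lemma~2.2, Remark~2.4 and Proposition~3.2]{DDEO}, we then have $\PP_\pi(\sigma<\infty)=1$ and $\pi(\sC)>0$, and
\begin{equation}\label{eq:cpi}
\cpi(h)=\int_\sC\pi(\rd z)\,\EE_z\Big[\sum_{k=0}^{\sigma-1}h(X_k,z)\Big]
\end{equation}
is an invariant probability measure for $R$ with first marginal $\pi$. The restriction of $\cpi$ to $\sC\times\sC$ is the image of $\pi|_\sC$ under $z\mapsto(z,z)$.

Write $\PP^R$ for the law of the KKT process and $T_1<T_2<\cdots$ for the teleportation times, that is, the times $n\ge1$ with $Y_n\in\sC$. Started from $(y,z)$, the component $Y$ follows $P$ and $Z$ stays at $z$ before $T_1$. The time $T_1$ has the law of $\sigma$ under $\PP_y$. If it is finite, $Y_{T_1}=Z_{T_1}$ has law $Q(z,\cdot)$, independently of the past. These facts follow directly from \eqref{eq:R}; see also \cite[Lemma~B.1]{DDEO}.

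For a function $f$ on $\sC$ we write $\pi(f)=\int_\sC f\,\rd\pi$, and we put $\bE=\int_\sC\pi(\rd z)\,\EE_z$. Neither is normalized. For $z\in\sC$, and whenever the series converge absolutely, let
\begin{gather*}
p_n(z)=\PP_z(\sigma=n),\qquad q_n(z)=\PP_z(\sigma\ge n),\qquad \psi(s)=\EE_\pi[s^\tau],\\
\phi_s=\sum_{n\ge1}s^np_n,\qquad \Lambda_s=\sum_{n\ge0}s^nq_{n+1}.
\end{gather*}
Thus $\phi_s-1=(s-1)\Lambda_s$ almost everywhere. Our weights are
\[
w_\kappa(z)=\EE_z[e^{\kappa\sigma}]-1,\qquad \kappa>0 .
\]

\begin{lemma}\label{lem:kac}
For $n\ge0$ and bounded measurable $g$ on $\sC$,
\begin{gather*}
\pi(q_{n+1})=\PP_\pi(\tau=n),\qquad \PP^R_{\cpi}(T_1>n)=\PP_\pi(\tau\ge n),\\
\EE^R_{\cpi}[\one_{\{T_1=n+1\}}g(Z_0)]=\pi(q_{n+1}g).
\end{gather*}
In particular, $\pi(\Lambda_s)=\psi(s)$ and $\pi(w_\kappa)=(e^\kappa-1)\psi(e^\kappa)$.
\end{lemma}

\begin{proof}
We have $\pi(q_{n+1})=\PP_\pi(X_1,\dots,X_n\notin\sC)-\PP_\pi(X_0,\dots,X_n\notin\sC)$. By stationarity this equals $\PP_\pi(\tau\ge n)-\PP_\pi(\tau\ge n+1)$, which is the first identity. By \eqref{eq:cpi} and the Markov property, the left side of the third identity is $\sum_{k\ge0}\pi(p_{k+n+1}g)=\pi(q_{n+1}g)$. Taking $g=1$ and summing gives the second.
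\end{proof}

\section{The convergence rate of the KKT process}\label{sec:rate}

\subsection{A weighted Poincar\'e inequality}

Let $H$ be the complex Hilbert space $L^2(\sC,\pi|_\sC)$, with norm $\|\cdot\|$. The operator $Q$ and its adjoint $Q^*$ are contractions of $H$ that fix the constants. We call $\kappa\in(0,1]$ \emph{admissible} if $\pi(w_\kappa)<\infty$ and
\begin{equation}\label{eq:poincare}
\inf_{c\in\mathbb C}\pi\big(w_\kappa|Ku-c|^2\big)\le\|u\|^2-\|Ku\|^2
\qquad\text{for all } u\in H,\ K\in\{Q,Q^*\}.
\end{equation}
Define
\[
\Gamma=\sup\{\kappa\in(0,1]:\kappa\text{ is admissible}\},\qquad \sup\emptyset=0 .
\]
Since $w_\kappa$ increases with $\kappa$, every $\kappa\in(0,\Gamma)$ is admissible. The base kernel enters this definition only through the weight.

We measure convergence from warm starts by
\[
d_n=\sup\big\{\tv{(h\cpi)R^n}:\ -1\le h\le1,\ \cpi(h)=0\big\},\qquad
r(R)=\liminf_{n\to\infty}\frac{-\log d_n}{n}.
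\]
If a probability measure $\mu$ satisfies $\mu\le M\cpi$, then $\tv{\mu R^n-\cpi}\le Md_n$. A kernel is called \emph{positive} if it is self-adjoint with nonnegative spectrum on $L^2$ of its invariant distribution.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[(i)]
\item If $P$ is positive, then $d_n\le700\exp(-10^{-5}\,\Gamma n)$ for every $n\ge0$.
\item If $Q$ is positive and $\pi_\sC$ has no atoms, then $r(R)\wedge1\le12\,\Gamma$.
\end{enumerate}
When both sets of hypotheses hold, $10^{-5}\,\Gamma\le r(R)\wedge1\le12\,\Gamma$.
\end{theorem}

Part (i) allows any teleportation kernel and part (ii) any base kernel. In contrast with \cite[Theorem~3.8]{DDEO}, no irreducibility is assumed and $\EE_z[\sigma]$ may be unbounded on $\sC$. If $K$ is reversible, then $(I+K)/2$ and $K^2$ are positive. So is the random-walk Metropolis kernel with Gaussian increments \cite[Lemma~3.1]{Bax}. Part (ii) concerns the pair $(Y_n,Z_n)$; the first component alone may converge faster.

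\begin{remark}
Part (i) also gives bounds from a fixed starting point. If $Q(z,\cdot)\le M\pi_\sC$, then the state at time $T_1$ is independent of $T_1$ and its law is at most $M\cpi/\pi(\sC)$. Conditioning on $T_1$ gives, with $a=10^{-5}\Gamma$,
\[
\tv{R^n((y,z),\cdot)-\cpi}\le\frac{700M}{\pi(\sC)}\,\EE_y[e^{a\sigma}]\,e^{-an}.
\]
\end{remark}

\subsection{An explicit bound for arbitrary kernels}

For a general base kernel the excursion lengths may be nearly periodic. To measure this, set, for $|s|=1$,
\[
\mathrm{var}_\kappa(s)=\min_{\omega\in\mathbb C}\bE\big[(\sigma\wedge\kappa^{-1})\,|s^\sigma-\omega|^2\big],\qquad
\eta(\kappa)=\min_{|s|=1}\big\{|\psi(s)|^2+\mathrm{var}_\kappa(s)\big\}.
\]
The expression in braces is continuous in $s$ and equals $1$ at $s=1$, so $\eta(\kappa)\le1$. Since $(s-1)\psi(s)=\bE[s^\sigma-1]$, it vanishes exactly when $s\ne1$ and $s^\sigma=1$ almost everywhere. Hence $\eta(\kappa)>0$ if and only if
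\begin{equation}\label{eq:gcd}
\gcd\{n:\pi(p_n)>0\}=1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}. Let $\kappa$ be admissible, with $\psi(e^\kappa)\le2$ and $\eta=\eta(\kappa)>0$. Then
\[
d_n\le400\,\eta^{-1/2}\exp(-10^{-4}\eta\kappa n),\qquad n\ge0 .
\]
\end{theorem}

A factor such as $\eta$ cannot be avoided. If $\sC$ is a single point and $\sigma$ is uniform on $\{1,k\}$, the hypotheses hold with $\kappa=(\log2)/k$, but the rate is $O(k^{-3})$; see \cite[Section~3.1]{Bax}.

For the proof, fix $\kappa$ as in the theorem and write
\begin{gather*}
w=w_\kappa,\qquad \beta=10^{-4}\eta,\qquad a=\beta\kappa,\\
\|v\|_w^2=\pi(w|v|^2),\qquad \|f\|_*^2=\pi\big((1+1/w)|f|^2\big).
\end{gather*}
We shall use the elementary bounds
\begin{equation}\label{eq:elem}
w\ge\kappa,\qquad \pi(w)\le4\kappa,\qquad |\Lambda_s|\le w/\kappa\quad(|s|\le e^\kappa),\qquad (1+1/w)\,w_a^2\le4\beta^2w .
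\end{equation}
The first three follow from $\kappa\le e^\kappa-1\le2\kappa$, the identity $w=(e^\kappa-1)\Lambda_{e^\kappa}$ and Lemma~\ref{lem:kac}. For the last, convexity and Jensen's inequality give
\[
w_a\le2\beta w_{\kappa/2}\le2\beta(\sqrt{1+w}-1)\le2\beta w/\sqrt{1+w}.
\]
The key step is the following resolvent estimate, proved in Appendix~\ref{app:resolvent}.

\begin{lemma}\label{lem:resolvent}
Under the hypotheses of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}[(i)]
\item $Q^*$ is bounded from $H$ to $L^2(w\pi)$. On the disc $|s|<e^{\kappa/2}$, the map $s\mapsto I-\phi_sQ^*$ is a holomorphic family of Fredholm operators of index zero on $H$.
\item If $1\le|s|\le e^a$, $s\ne1$, and $u,f\in H$ satisfy $u=\phi_sQ^*u+f$, then
\[
\|Q^*u\|_w\le\max\Big\{\frac1\beta,\ \frac{8\kappa}{\sqrt\eta\,|s-1|}\Big\}\,\|f\|_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
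Fix $h$ with $-1\le h\le1$ and $\cpi(h)=0$, and put $t_n=\tv{(h\cpi)R^n}$.

\emph{Step 1: a renewal equation.} For $n\ge1$, define functions $v_n$ and $f_n$ on $\sC$ by requiring that, for all bounded $g$,
\begin{align*}
\pi(v_ng)&=\EE^R_{\cpi}[h(Y_0,Z_0)\one_\sC(Y_n)g(Z_n)],\\
\pi(f_ng)&=\EE^R_{\cpi}[h(Y_0,Z_0)\one_{\{T_1=n\}}g(Z_0)].
\end{align*}
With $1$ in place of $h$, the right sides are $\pi(g)$ and $\pi(q_ng)$. So these densities exist, $|v_n|\le1$ and $|f_n|\le q_n$. Also $\sum_n\pi(f_n)=\cpi(h)=0$. Decomposing according to the last teleportation before time $n$ gives
\begin{equation}\label{eq:renewal}
v_n=Q^*u_n,\qquad u_n=f_n+\sum_{k=1}^{n-1}p_{n-k}v_k ,
\end{equation}
and $|u_n|\le1$. Decomposing according to the last teleportation up to and including time $n$, and using Lemma~\ref{lem:kac} and $\PP_\pi(\tau\ge n)\le2e^{-\kappa n}$, gives
\begin{equation}\label{eq:tn}
t_n\le2e^{-\kappa n}+\sum_{k=1}^n\pi(|v_k|\,q_{n-k+1}).
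\end{equation}

\emph{Step 2: analytic continuation.} Let $\hat u(s)=\sum_{n\ge1}s^nu_n$, and define $\hat v$ and $\hat f$ in the same way. For $|s|<1$, \eqref{eq:renewal} reads
\begin{equation}\label{eq:gf}
\hat v=Q^*\hat u,\qquad \hat u=\phi_sQ^*\hat u+\hat f .
\end{equation}
Since $\|f_n\|^2\le\pi(q_n)\le2e^{-\kappa(n-1)}$, the function $\hat f$ is holomorphic on $|s|<e^{\kappa/2}$. The operator $I-\phi_sQ^*$ is invertible for $|s|<1$, because $|\phi_s|\le|s|$. For $1\le|s|\le e^a$ with $s\ne1$ it is injective by Lemma~\ref{lem:resolvent}(ii), hence invertible by part (i). By the analytic Fredholm theorem, $\hat u$ extends meromorphically to $|s|<e^{\kappa/2}$, and its only possible pole in $|s|\le e^a$ is at $1$. That pole is at most simple, since $|u_n|\le1$.

Let $u_*=\lim_{s\uparrow1}(1-s)\hat u(s)$. By \eqref{eq:gf} we have $u_*=Q^*u_*$, so $u_*$ is constant by \eqref{eq:poincare}. Integrating \eqref{eq:gf} and using $\pi(\hat u)=\pi(\hat v)$ gives
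\[
\pi\big(\Lambda_s\,(1-s)\hat v(s)\big)=\pi(\hat f(s)).
\]
As $s\uparrow1$, $(1-s)\hat v(s)\to u_*$ in $L^2(w\pi)$. By \eqref{eq:elem} the left side then tends to $u_*\psi(1)=u_*$, while the right side tends to $0$. So there is no pole. Thus $\hat v$ is holomorphic near $|s|\le e^a$ with values in $L^2(w\pi)$, and \eqref{eq:gf} holds there.

\emph{Step 3: comparison of two circles.} Let $s=e^{a+i\theta}$ and $s'=e^{-a+i\theta}$. Then $u=\hat u(s)-\hat u(s')$ solves $u=\phi_sQ^*u+F_\theta$, where
\[
F_\theta=(\phi_s-\phi_{s'})\hat v(s')+\big(\hat f(s)-\hat f(s')\big).
\]
We bound both terms in $L^2(\rd\theta/2\pi)$, pointwise on $\sC$. We have $|\phi_s-\phi_{s'}|\le2w_a$ and $\sum_{n\ge1}e^{-2an}\le1/(2a)$, so the squared norm of the first term is at most $2w_a^2/a$. Next,
\[
(e^{an}-e^{-an})q_n\le2w_a,\qquad \sum_{n\ge1}e^{an}q_n=\frac{w_a}{1-e^{-a}}\le\frac{2w_a}{a}.
\]
So the squared norm of the second term is at most $\sum_n(e^{an}-e^{-an})^2q_n^2\le4w_a^2/a$. By \eqref{eq:elem},
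\[
\int_0^{2\pi}\|F_\theta\|_*^2\,\frac{\rd\theta}{2\pi}\le\frac{16}a\,\pi\big((1+1/w)w_a^2\big)\le256\beta .
\]
Since $|s-1|\ge\beta\kappa$, Lemma~\ref{lem:resolvent}(ii) gives $\|\hat v(s)-\hat v(s')\|_w\le8\|F_\theta\|_*/(\beta\sqrt\eta)$. Also $\sum_ne^{-2an}\|v_n\|_w^2\le2/\beta$. Parseval's identity now yields
\begin{equation}\label{eq:l2}
\Big(\sum_{n\ge1}e^{2an}\|v_n\|_w^2\Big)^{1/2}\le\frac{128}{\sqrt{\beta\eta}}+\sqrt{\frac2\beta}\le\frac{130}{\sqrt{\beta\eta}} .
\end{equation}

\emph{Step 4: conclusion.} Multiply \eqref{eq:tn} by $e^{an}$ and take the $\ell^2$ norm in $n$. The first term contributes at most $(8/\kappa)^{1/2}\le a^{-1/2}$. By the inequalities of Minkowski, Young and Cauchy--Schwarz, together with \eqref{eq:elem} and \eqref{eq:l2}, the second contributes at most
\[
\pi\Big(\Lambda_{e^a}\Big(\sum_ke^{2ak}|v_k|^2\Big)^{1/2}\Big)\le\frac{\pi(w)^{1/2}}\kappa\cdot\frac{130}{\sqrt{\beta\eta}}\le\frac{260}{\sqrt{a\eta}} .
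\]
The sequence $(t_n)$ is nonincreasing, so
\[
t_n^2\,\frac{e^{2an}-1}{2a}\le\sum_{k=0}^ne^{2ak}t_k^2\le\frac{261^2}{a\eta}.
\]
As $t_n\le1$ and $\eta\le1$, we get $t_n^2e^{2an}\le(2\cdot261^2+1)/\eta\le400^2/\eta$.
\end{proof}

\subsection{Positive base kernels}

Positivity of $P$ bounds the aperiodicity coefficient from below, whatever the set $\sC$.

\begin{proposition}\label{prop:positive}
Suppose that $P$ is positive, $\kappa\in(0,1/2]$ and $\psi(e^{2\kappa})<\infty$. Then $\psi(e^\kappa)\le2$ and $\eta(\kappa)\ge3/8$.
\end{proposition}

\begin{proof}
Let $\zeta$ be the spectral measure of $P^{1/2}\one_{\sC^c}P^{1/2}$ on $L^2(\sE,\pi)$ at the vector $1$. It is a probability measure on $[0,1]$. Since $P^{1/2}1=1$, its $n$th moment is $\PP_\pi(\tau\ge n)$. Hence $\zeta$ is carried by $[0,e^{-2\kappa}]$, and on this interval $1-x\ge\kappa$. With $g_x(s)=(1-x)/(1-xs)$, Lemma~\ref{lem:kac} gives
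\[
\psi(s)=\int g_x(s)\,\zeta(\rd x),\qquad \pi(p_n)=\int(1-x)^2x^{n-1}\,\zeta(\rd x).
\]
The quantity $g_x(e^\kappa)$ increases with $x$, so $\psi(e^\kappa)\le1+e^{-\kappa}\le2$.

Fix $|s|=1$ and let $t=\int|g_x(s)|\,\zeta(\rd x)\in[0,1]$. The numbers $g_x(s)$ all lie in one closed quadrant, so $|\psi(s)|\ge t/\sqrt2$. On the support of $\zeta$ we have $(1-x)(n\wedge\kappa^{-1})\ge1-x^n$ and $1-x\ge(1-x^2)/2$. Therefore, for every $\omega$,
\[
\bE\big[(\sigma\wedge\kappa^{-1})|s^\sigma-\omega|^2\big]\ge\frac12\int\sum_{n\ge1}(1-x^2)x^{n-1}(1-x^n)\,|s^n-\omega|^2\,\zeta(\rd x).
\]
The weights $(1-x^2)x^{n-1}(1-x^n)$ form a probability distribution with generating function $s\,g_x(s)g_{x^2}(s)$. So the inner sum is at least $1-|g_x(s)g_{x^2}(s)|^2\ge1-|g_x(s)|$. It follows that
\[
|\psi(s)|^2+\mathrm{var}_\kappa(s)\ge\tfrac12t^2+\tfrac12(1-t)\ge\tfrac38 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
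As $d_n\le1$, we may assume $\Gamma>0$. Take $\kappa=\Gamma/3$. Both $\kappa$ and $2\kappa$ are admissible, so Proposition~\ref{prop:positive} and Theorem~\ref{thm:upper} apply. Finally, $400\sqrt{8/3}<700$ and $10^{-4}\cdot\frac38\cdot\frac13>10^{-5}$.
\end{proof}

\subsection{Necessity of the Poincar\'e inequality}\label{sec:converse}

We prove the following converse, in which atoms are allowed.

\begin{theorem}\label{thm:converse}
Assume \ref{A1} and \ref{A2}, and let $Q$ be positive. Suppose that there are $L<\infty$ and $\kappa_0>0$ such that
\begin{equation}\label{eq:decay}
d_n\le Le^{-\kappa_0n}\quad\text{and}\quad\pi(p_n)\le Le^{-\kappa_0n},\qquad n\ge1 .
\end{equation}
Then $\Gamma\ge1\wedge(\kappa_0/12)$.
\end{theorem}

For bounded $f$ on $\sC$, let $G_nf(z)=\EE^R_{(z,z)}[\one_\sC(Y_n)f(Z_n)]$. Then $G_0=I$, and for $n\geq 1$ the operator $G_n$ is the sum of the products $p_{n_1}Q\cdots p_{n_k}Q$ over all $k\ge1$ and $n_1+\dots+n_k=n$. Hence $\sum_ns^nG_nf=(I-\phi_sQ)^{-1}f$ for $|s|<1$. For real $f,g$ bounded by $1$, the definition of $d_n$ with $h(y,z)=(\one_\sC(y)g(z)-\pi(g))/2$ gives
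\begin{equation}\label{eq:corr}
|\ip{G_nf}g-\pi(f)\pi(g)|\le2d_n .
\end{equation}
This controls bounded functions only. The next lemma, proved in Appendix~\ref{app:cheeger}, extracts an operator norm bound from it.

\begin{lemma}\label{lem:cheeger}
Under the hypotheses of Theorem~\ref{thm:converse}, the positive operators $A_n=Q^{1/2}p_nQ^{1/2}$ satisfy $\|A_n\|=O(e^{-\kappa_0n/12})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $\kappa\in(0,1]$ and $x_1$ with $e^\kappa<x_1<e^{\kappa_0/12}$. We show that $\kappa$ is admissible. By \eqref{eq:decay}, $\pi(w_\kappa)<\infty$. By Lemma~\ref{lem:cheeger}, $A(s)=\sum_ns^nA_n$ is holomorphic on $|s|<e^{\kappa_0/12}$. For $|s|\le1$ it equals $Q^{1/2}\phi_sQ^{1/2}$. In particular, $A(1)=Q$.

\emph{Step 1: a bound off the real axis.} Let $N(s)=s^{-1}(I-A(s))$. For $x\in[1/2,x_1]$, the operator $N(x)$ is self-adjoint and $N'(x)\le-x_1^{-2}I$. Moreover $N(x+iy)=N(x)+iyN'(x)+O(y^2)$, uniformly in such $x$. So there is $y_0>0$ such that
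\[
|\operatorname{Im}\ip{N(s)f}f|\ge\frac{|\operatorname{Im}s|}{2x_1^2}\,\|f\|^2,\qquad f\in H,
\]
on the rectangle $\Omega=[1/2,x_1]+i[-y_0,y_0]$, which we take inside $|s|<e^{\kappa_0/12}$. The same bound holds for the adjoint. Hence
\[
F(s)=(1-s)(I-A(s))^{-1}
\]
exists on $\Omega\setminus\mathbb R$, and $\|F(s)\|\le L_1/|\operatorname{Im}s|$ there for some constant $L_1$. It also exists for $|s|<1$.

\emph{Step 2: continuation across the real axis.} Consider $f=f_0+Q^{1/2}f_1$ and $g=g_0+Q^{1/2}g_1$, with $f_0,g_0\in\ker Q$ and $f_1,g_1$ bounded. Such vectors form a dense subspace of $H$. For $|s|<1$,
\[
\ip{F(s)f}g=(1-s)\Big(\ip{f_0}{g_0}+\sum_{n\ge0}s^n\ip{G_nf_1}{Qg_1}\Big).
\]
By \eqref{eq:decay} and \eqref{eq:corr}, this function has a holomorphic extension $\Phi_{f,g}$ to $|s|<e^{\kappa_0}$, and
\[
\Phi_{f,g}(1)=\pi(f_1)\overline{\pi(g_1)}=\pi(f)\overline{\pi(g)}.
\]
Both halves of $\Omega\setminus\mathbb R$ meet the open unit disc, so $\Phi_{f,g}(s)=\ip{F(s)f}g$ on $\Omega\setminus\mathbb R$. By Step~1 and continuity,
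\[
|(s-\tfrac12)(s-x_1)\Phi_{f,g}(s)|\le L_2\|f\|\,\|g\|
\]
on the boundary of $\Omega$, with $L_2$ independent of $f$ and $g$. By the maximum principle the bound holds on all of $\Omega$. By density, $F$ extends to a holomorphic operator-valued function on the interior of $\Omega$. The operator $F(1)$ has rank one, and by continuity
\begin{equation}\label{eq:F}
F(s)(I-A(s))=(I-A(s))F(s)=(1-s)I .
\end{equation}

\emph{Step 3: counting the spectrum above $1$.} By \eqref{eq:F}, $I-A(x)$ is invertible for $x\in(1,x_1)$. So the spectral projection $\Pi(x)$ of $A(x)$ for $(1,\infty)$ is norm continuous on this interval, and its rank is constant. Differentiating \eqref{eq:F} at $s=1$ gives
\[
F'(1)(I-Q)=F(1)A'(1)-I .
\]
Hence $I-Q$ is bounded below on $H_1=\ker F(1)A'(1)$, a subspace of codimension at most one. On the other hand, for $f$ in the range of $\Pi(x)$,
\[
\|(I-Q)f\|\le\big(\|A(x)\|-1+\|A(x)-Q\|\big)\|f\|,
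\]
and the factor on the right tends to $0$ as $x\downarrow1$. For $x$ close to $1$, the range of $\Pi(x)$ therefore meets $H_1$ only in $0$. So $\Pi(x)$ has rank at most one for every $x\in(1,x_1)$.

\emph{Step 4: the inequality.} Take $x=e^\kappa$. On $\ker\Pi(x)$, which has codimension at most one, $\ip{A(x)f}f\le\|f\|^2$. This subspace does not contain $1$, because $\ip{A(x)1}1=\pi(1+w_\kappa)>\|1\|^2$. Given $u\in H$, we may thus choose a constant $c$ with $f=Q^{1/2}u-c\in\ker\Pi(x)$. Then
\begin{align*}
\pi(w_\kappa|Qu-c|^2)=\ip{(A(x)-Q)f}f&\le\ip{(I-Q)f}f\\
&=\ip{(Q-Q^2)u}u\le\|u\|^2-\|Qu\|^2 .
\end{align*}
As $Q^*=Q$, this is \eqref{eq:poincare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Under $\cpi$, the law of $Z_0$ is absolutely continuous with respect to $\pi_\sC$, so it has no atoms. Split $\sC$ into $k$ cells of probability $1/k$ under this law, and let $g$ take independent uniform signs on the cells. For every choice of signs, the stationary covariance of $g(Z_0)$ and $g(Z_n)$ is at most $2d_n$. Its average over the signs is
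\[
\PP^R_{\cpi}(Z_0\text{ and }Z_n\text{ lie in the same cell})-1/k\ \ge\ \PP^R_{\cpi}(T_1>n)-1/k .
\]
Letting $k\to\infty$ and using Lemma~\ref{lem:kac}, we obtain $\pi(p_{n+1})\le\PP_\pi(\tau\ge n)\le2d_n$. So \eqref{eq:decay} holds, with a suitable $L$, for every $\kappa_0\in(0,r(R))$. Theorem~\ref{thm:converse} gives $12\,\Gamma\ge r(R)\wedge1$.
\end{proof}

The two bounds also characterize geometric convergence when the base kernel is arbitrary.

\begin{corollary}\label{cor:iff}
Assume \ref{A1} and \ref{A2}, and suppose that $Q$ is positive and $\pi_\sC$ has no atoms. Then $r(R)>0$ if and only if $\Gamma>0$ and \eqref{eq:gcd} holds. If $\mathcal E$ is countably generated and $R$ is irreducible, this is also equivalent to geometric ergodicity of $R$ from $\cpi$-almost every point.
\end{corollary}

\begin{proof}
If $\Gamma>0$, then every small enough $\kappa$ is admissible and satisfies $\psi(e^\kappa)\le2$. Under \eqref{eq:gcd}, Theorem~\ref{thm:upper} gives $r(R)>0$. Conversely, if $r(R)>0$, then $\Gamma>0$ by Theorem~\ref{thm:main}(ii). Also $\ip{G_n1}1\to\pi(\sC)^2>0$ by \eqref{eq:corr}. This forces \eqref{eq:gcd}, since $\ip{G_n1}1=0$ unless the gcd divides $n$. For the last assertion, either form of convergence makes $R$ aperiodic, and \ref{F3} in Appendix~\ref{app:notation} applies.
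\end{proof}

\section{A general criterion for geometric ergodicity}\label{sec:general}

A non-reversible kernel $Q$ can satisfy \eqref{eq:oldQ} and \eqref{eq:oldD} without being a strict contraction on centred functions in $L^2$, and then $\Gamma=0$. We now give a criterion that covers this case as well. It uses the standard drift theory of \cite{MT}, and the main point is the choice of the drift function. Consider the following conditions.
\begin{enumerate}[label=\textsf{(B\arabic*)}]
\item\label{B1} $Q$ is $\pi_\sC$-irreducible.
\item\label{B2} There are no integer $d\ge2$ and measurable map $j:\sC\to\mathbb Z/d\mathbb Z$ such that, for every $n\ge1$, $j(z')=j(z)+n$ almost everywhere for the measure $\pi(\rd z)\,p_n(z)\,Q(z,\rd z')$.
\item\label{B3} There are $\gamma>1$, a nonempty small set $\sD$ for $Q$, and measurable $U:\sE\to[1,\infty)$ and $V:\sC\to[1,\infty)$ such that
\begin{gather*}
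P(\one_{\sC^c}U+\one_\sC)\le\gamma^{-1}U\ \text{ on }\sE,\\
U\cdot QV\le V\ \text{ on }\sC\setminus\sD,\qquad L:=\sup\nolimits_\sD U\cdot QV<\infty .
\end{gather*}
\end{enumerate}
In \ref{B3}, $U$ need not be bounded on $\sC$. Long excursions are allowed from points at which $Q$ has a correspondingly strong drift. The small set may be of any order, and no lower bound on $P(z,\sC)$ is imposed.

\begin{theorem}\label{thm:general}
Assume \ref{A1} and \ref{A2}, and let $\mathcal E$ be countably generated. Then $R$ is $W$-uniformly ergodic for some finite $W\ge1$ if and only if \ref{B1}--\ref{B3} hold. In that case, with $\bD=\sD\times\sD$, one may take
\begin{equation}\label{eq:W}
W(y,z)=\begin{cases}1,&(y,z)\in\bD,\\ U(y)\,QV(z),&(y,z)\notin\bD.\end{cases}
\end{equation}
\end{theorem}

The proof rests on the following computation.

\begin{lemma}\label{lem:drift}
Under \ref{B3}, $\EE_y[\gamma^\sigma]\le U(y)$ for all $y\in\sE$, and the function \eqref{eq:W} satisfies $RW\le\gamma^{-1}W+L^2\one_{\bD}$.
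\end{lemma}

\begin{proof}
Iterating the first inequality in \ref{B3} gives $\EE_y[\gamma^{\sigma\wedge n}]\le U(y)$ for every $n$, which proves the first claim. Since $W(z,z)\le V(z)$ for all $z\in\sC$, \eqref{eq:R} gives
\[
RW(y,z)\le P(\one_{\sC^c}U)(y)\,QV(z)+P(y,\sC)\,QV(z)\le\gamma^{-1}U(y)\,QV(z).
\]
The right side equals $\gamma^{-1}W$ off $\bD$. On $\bD$ it is at most $L^2$, because $U\le L$ and $QV\le L$ on $\sD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume \ref{B1}--\ref{B3}. By Lemma~\ref{lem:drift} all teleportation times are almost surely finite, and $(Z_{T_k})$ is a chain with kernel $Q$. By \ref{B1}, the image of $\pi_\sC$ under $z\mapsto(z,z)$ is an irreducibility measure for $R$. If $R$ had period $d\ge2$, the index $j(z)$ of the cyclic class of $(z,z)$ would be defined $\pi_\sC$-almost everywhere and would contradict \ref{B2}. So $R$ is aperiodic.

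We next show that $\bD$ is petite. Let $Q^m(z,\cdot)\ge\epsilon\nu$ on $\sD$. By \ref{F1}, there is a small set $\sF$ for $R$ with $p=\nu\{z:(z,z)\in\sF\}>0$. From any point of $\bD$, the process is in $\sF$ at time $T_m$ with probability at least $\epsilon p$. Since $U\cdot QV\le LV$ on $\sC$,
\[
\EE^R_{(y,z)}[\gamma^{T_m}]\le U(y)\,Q(UQ)^{m-1}V(z)\le L^{m+1},\qquad (y,z)\in\bD .
\]
Hence there is $N$ such that $\sum_{n=1}^NR^n(\cdot,\sF)\ge\epsilon p/2$ on $\bD$. As $\sF$ is small, $\bD$ is petite. Lemma~\ref{lem:drift} and \ref{F1} give $W$-uniform ergodicity.

Conversely, suppose that $R$ is $W$-uniformly ergodic, and let $\sA\subset\sC$ with $\pi(\sA)>0$. Then
\[
\sum_{k=1}^nQ^k(z,\sA)\ge R^n((z,z),\sC\times\sA)\longrightarrow\pi(\sA)>0,
\]
which gives \ref{B1}. If a map $j$ as in \ref{B2} existed, take for $\sA$ a level set of $j$ with positive measure. Then $\ip{G_n\one_\sA}{\one_\sA}$ would vanish unless $d$ divides $n$, although it tends to $\pi(\sA)^2$. So \ref{B2} holds.

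For \ref{B3}, use \ref{F1} to choose a small set $\sD$ for $Q$ with $\pi(\sD)>0$ on which $z\mapsto W(z,z)$ is bounded. On the Banach space with norm $\sup|h|/W$, the operators $h\mapsto R^n(\one_{\bD^c}h)$ converge in norm to $h\mapsto\cpi(\one_{\bD^c}h)$. The limit has spectral radius $1-\pi(\sD)<1$. By upper semicontinuity, the spectral radius is less than $1$ for some $n$. The $k$th power of that operator, applied to $1$, bounds the probability that the return time $S$ to $\bD$ exceeds $kn$. Hence there are $\gamma>1$ and $c<\infty$ such that $\EE^R_{(y,z)}[\gamma^S]\le cW(y,z)$ everywhere.

Put $U(y)=\EE_y[\gamma^\sigma]$. Put $V=1$ on $\sD$ and $V(z)=\EE^R_{(z,z)}[\gamma^S]$ off $\sD$. Since $S\ge T_1$, the strong Markov property at $T_1$ gives
\[
\EE^R_{(y,z)}[\gamma^S]=U(y)\,QV(z).
\]
So $U$ and $V$ are finite, $U\cdot QV=V$ off $\sD$, and $U\cdot QV$ is bounded on $\sD$. The first inequality in \ref{B3} holds with equality by the Markov property.
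\end{proof}

We can now answer the question in \cite{DDEO}. The use of a fractional power below follows the Jensen step in the proof of \cite[Theorem~3.8]{DDEO}.

\begin{corollary}\label{cor:drift}
Assume \ref{A1}, \ref{A2} and \eqref{eq:oldP}--\eqref{eq:oldD}. Let $K_P=\lambda^{-1}\sup_\sC PV_P$ and $\alpha=\log(1/\lambda)/\log K_P\in(0,1]$. Define $W=1$ on $\bD$ and
\[
W(y,z)=\big(\lambda^{-1}PV_P(y)\big)^\alpha\,QV_Q(z)\qquad\text{off }\bD .
\]
Then $RW\le\lambda^\alpha W$ off $\bD$, and $RW$ is bounded on $\bD$. The kernel $R$ is $W$-uniformly ergodic, with constants computable from those in \eqref{eq:oldP}--\eqref{eq:oldD}.
\end{corollary}

Since $W(y,z)\le(1+b/\lambda)^\alpha(\lambda+b)V_P(y)^\alpha V_Q(z)$, this implies \cite[Theorem~3.8]{DDEO}, in a stronger norm and with $V_P^\alpha$ in place of $V_P$.

\begin{proof}
Let $U=(PV_P/\lambda)^\alpha$. Then $\one_{\sC^c}U+\one_\sC\le V_P^\alpha$, so Jensen's inequality gives $P(\one_{\sC^c}U+\one_\sC)\le\lambda^\alpha U$. On $\sC$ we have $U\le K_P^\alpha=1/\lambda$. So $U\cdot QV_Q\le V_Q$ off $\sD$, and $U\cdot QV_Q\le\sup_\sD V_Q+b/\lambda$ on $\sD$. Thus \ref{B3} holds with $\gamma=\lambda^{-\alpha}$, and Lemma~\ref{lem:drift} gives the drift inequality.

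Let $\bar\nu$ be the image of $\nu$ under $z\mapsto(z,z)$. For $x\in\bD$ we have $R(x,\cdot)\ge\epsilon\inf_\sD P(\cdot,\sC)\,\bar\nu$, and $\bar\nu(\bD)=\nu(\sD)>0$. Now apply \ref{F2}.
\end{proof}

\section{Illustrations}\label{sec:examples}

The constant $\Gamma$ can be bounded using separate information on the two kernels. When $P$ is positive, each bound below gives a convergence rate through Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:examples}
Let $\varrho\in(0,1)$, and suppose that $\|Qu\|\le\varrho\|u\|$ whenever $\pi(u)=0$.
\begin{enumerate}[(i)]
\item If \eqref{eq:oldP} holds and $\alpha$ is as in Corollary~\ref{cor:drift}, then
\[
\Gamma\ge\min\{1,\ \log(1/\lambda),\ 2\alpha\log(1/\varrho)\}.
\]
\item If $m_\sE=\sup_{y\in\sE}\EE_y[\sigma]<\infty$ and $m_\sC=\sup_{z\in\sC}\EE_z[\sigma]$, then
\[
\frac1\Gamma\le2m_\sE+2m_\sC\,\frac{\varrho^2}{1-\varrho^2}.
\]
\item If $Q$ and $Q^*$ are bounded from $H$ to $L^q(\sC,\pi|_\sC)$ for some $q\in(2,\infty)$, then $\Gamma>0$ if and only if $\psi(e^\kappa)<\infty$ for some $\kappa>0$.
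\end{enumerate}
\end{proposition}

\begin{proof}
Both sides of \eqref{eq:poincare} are unchanged when a constant is added to $u$, so assume $\pi(u)=0$. For $K\in\{Q,Q^*\}$,
\begin{equation}\label{eq:gap}
\|u\|^2-\|Ku\|^2\ge(1-\varrho^2)\|u\|^2\ge(\varrho^{-2}-1)\|Ku\|^2 .
\end{equation}
Thus $\kappa\in(0,1]$ is admissible as soon as $1+w_\kappa\le\varrho^{-2}$.

(i) Iterating \eqref{eq:oldP} gives $\EE_z[\lambda^{-\sigma}]\le K_P$ on $\sC$. For $\kappa\le\log(1/\lambda)$, Jensen's inequality then gives $1+w_\kappa\le e^{\kappa/\alpha}$.

(ii) Let $\sigma_N=\sigma\wedge N$ and $S_N=\sup_y\EE_y[e^{\kappa\sigma_N}]$. We have $e^{\kappa\sigma_N}-1\le\kappa\sum_{j<\sigma_N}e^{\kappa(\sigma_N-j)}$. The Markov property gives $\EE_y[e^{\kappa\sigma_N}]-1\le\kappa\EE_y[\sigma]S_N$. If $\kappa m_\sE\le1/2$, it follows that $S_N\le2$, and letting $N\to\infty$ gives $w_\kappa\le2\kappa m_\sC$. Now take for $1/\kappa$ the right side of the claimed bound.

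(iii) Necessity follows from Lemma~\ref{lem:kac}. For sufficiency, let $p=q/(q-2)$. H\"older's inequality gives $\pi(w_\kappa|Ku|^2)\le\pi(w_\kappa^p)^{1/p}\|K\|_{2\to q}^2\|u\|^2$. Moreover $w_\kappa^p\le w_{p\kappa}$, and $\pi(w_{p\kappa})\to0$ as $\kappa\to0$. Conclude by \eqref{eq:gap}.
\end{proof}

In part (ii), the worst-case time to reach $\sC$ is added to the time needed for $Q$ to relax, and only the mean excursion length from $\sC$ multiplies the latter. The second term has the right form. Indeed, if $\varrho$ is the exact norm of $Q$ on centred functions, then $w_\kappa(z)\ge\kappa\EE_z[\sigma]$ and \eqref{eq:poincare} give
\[
\frac1\Gamma\ge\frac{\varrho^2}{1-\varrho^2}\,\inf_{z\in\sC}\EE_z[\sigma].
\]

Part (iii) applies where \eqref{eq:oldP} fails. Let $\pi=\mathrm N(0,1)$ and $P(x,\cdot)=\mathrm N(x/2,3/4)$. Let $\sC\subset\mathbb R$ be unbounded with finite positive Lebesgue measure. Let $Q$ preserve $\pi_\sC$ and have a density with respect to $\pi_\sC$ that is bounded above and away from zero. Then $Q$ meets the hypotheses of part (iii). The kernel $P$ is positive with spectral gap $1/2$, so $\|\one_{\sC^c}P\one_{\sC^c}\|\le1-\pi(\sC)/2$ and $\tau$ has an exponential moment under $\PP_\pi$. Hence $\Gamma>0$, and the sampler converges geometrically. On the other hand, $P^k(z,\sC)\to0$ as $|z|\to\infty$ for each $k\ge1$, by dominated convergence. So $\EE_z[\sigma]$ is unbounded on $\sC$, and no function $V_P$ satisfies \eqref{eq:oldP}.

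\appendix

\section{Notation and quoted results}\label{app:notation}

Functions are identified with the corresponding multiplication operators. For a signed measure $\xi$, we put $\tv\xi=\sup_{|h|\le1}|\xi(h)|$. A set $\sD$ is \emph{small} for a kernel $K$ if $K^m(x,\cdot)\ge\epsilon\nu$ on $\sD$ for some $m\ge1$, $\epsilon>0$ and probability measure $\nu$. It is \emph{petite} if the same holds for a mixture of powers of $K$. A kernel $K$ with invariant distribution $\mu$ is \emph{$W$-uniformly ergodic} if $\mu(W)<\infty$ and there are $M<\infty$ and $\rho<1$ such that
\[
\sup_{|h|\le W}|K^nh(x)-\mu(h)|\le MW(x)\rho^n\qquad\text{for all } x \text{ and } n.
\]
We use the following results. In \ref{F1} and \ref{F3} the $\sigma$-field is countably generated.
\begin{enumerate}[label=\textsf{(F\arabic*)}]
\item\label{F1} The state space of an irreducible kernel $K$ is a countable union of small sets. If $K$ is also aperiodic and $KW\le\lambda W+b\one_\sD$, with $W\ge1$ finite, $\lambda<1$, $b<\infty$ and $\sD$ petite, then $K$ is $W$-uniformly ergodic \cite[Proposition~5.2.4 and Theorem~16.0.1]{MT}.
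\item\label{F2} Suppose that $K(x,\cdot)\ge\epsilon\nu$ on $\sD$ with $\nu(\sD)>0$. Suppose also that $W\ge1$ is finite, $KW\le\lambda W$ off $\sD$ with $\lambda<1$, and $KW\le b$ on $\sD$. Then $K$ is $W$-uniformly ergodic, with $M$ and $\rho$ explicit in $\epsilon$, $\nu(\sD)$, $\lambda$ and $b$ \cite[Theorem~1.1]{Bax}.
\item\label{F3} For an irreducible aperiodic kernel with invariant distribution $\mu$, three properties are equivalent: geometric convergence in total variation from $\mu$-almost every point; geometric convergence from $\mu$ conditioned on some small set of positive measure; and $W$-uniform ergodicity for some $W$ with values in $[1,\infty]$ and $\mu(W)<\infty$ \cite[Theorem~1]{GLR}.
\item (Analytic Fredholm theorem.) A holomorphic family of Fredholm operators on a connected open set, invertible at one point, has a meromorphic inverse \cite[Theorem~C.8]{DZ}.
\end{enumerate}

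\section{Proofs of the technical lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}

Write $\cD(u)=\|u\|^2-\|Q^*u\|^2$. Since $\pi(w)<\infty$, the infimum in \eqref{eq:poincare} is attained at $c=\pi(wKu)/\pi(w)$.

(i) For $K=Q^*$, this constant satisfies $\sqrt\kappa\,\|Q^*u-c\|\le\|Q^*u-c\|_w\le\|u\|$. So $|c|$ is bounded by a multiple of $\|u\|$, and hence so is $\|Q^*u\|_w$. Since $p_n^2\le p_n\le w/(e^{\kappa n}-1)$, we get $\|p_nQ^*\|=O(e^{-\kappa n/2})$. This proves holomorphy.

Let $|s|^2\le e^{t\kappa}$ with $t\in(0,1)$. Jensen's inequality and convexity give $|\phi_s|^2\le1+tw$. On the closed hyperplane $\{u:\pi(wQ^*u)=0\}$ we have $\|Q^*u\|_w^2\le\cD(u)$, and therefore
\[
\|u\|^2\le(1+1/\kappa)\,\cD(u),\qquad \|\phi_sQ^*u\|^2\le\|u\|^2-(1-t)\,\cD(u).
\]
So $\phi_sQ^*$ has norm less than $1$ on this hyperplane. It is thus the sum of a strict contraction and an operator of rank at most one, and $I-\phi_sQ^*$ is Fredholm of index zero.

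(ii) Put $v=Q^*u$ and $N=\|v\|_w$. If $\|f\|_*>\beta N$ there is nothing to prove, so assume $\|f\|_*\le\beta N$. We show that $v$ is close to a constant, and then bound that constant in two ways.

\emph{Reduction to the unit circle.} Let $s_0=s/|s|$ and $f'=f+(\phi_s-\phi_{s_0})v$, so that $u=\phi_{s_0}v+f'$. Since $|\phi_s-\phi_{s_0}|\le w_a$, \eqref{eq:elem} gives $\|f'\|_*\le3\beta N$.

\emph{An energy identity.} Inside $\bE$, functions on $\sC$ are evaluated at $X_0$. We have $\EE_z|s_0^\sigma-\phi_{s_0}(z)|^2=1-|\phi_{s_0}(z)|^2$. Expanding $\|u\|^2$ therefore gives
\begin{align}
\cD(u)+\bE\big[|(s_0^\sigma-\phi_{s_0})v|^2\big]&=2\operatorname{Re}\ip{\phi_{s_0}v}{f'}+\|f'\|^2\notag\\
&\le2N\|f'\|_*+\|f'\|_*^2\le\Delta^2,\label{eq:energy}
\end{align}
where $\Delta=3\sqrt\beta\,N$. Note that $\|f'\|\le\Delta$ as well. The operator $S=QQ^*$ satisfies $0\le S\le I$ and $\cD(u)=\ip{(I-S)u}u$. Hence
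\[
\|u-Qv\|^2=\ip{(I-S)^2u}u\le\Delta^2,\qquad \|v\|^2-\|Qv\|^2=\ip{(S-S^2)u}u\le\Delta^2 .
\]
Apply \eqref{eq:poincare} to $u$ with $K=Q^*$, and to $v$ with $K=Q$. This gives constants $c$ and $c'$ such that
\[
\|v-c\|_w\le\Delta,\qquad \|Qv-c'\|_w\le\Delta .
\]
Let $\xi=|c|\sqrt\kappa$. Since $\pi(w)\le4\kappa$,
\begin{equation}\label{eq:Nxi}
N\le\Delta+2\xi .
\end{equation}

\emph{First bound on $\xi$.} We have
\[
s_0^\sigma c-c'=s_0^\sigma(c-v)+(s_0^\sigma-\phi_{s_0})v-f'+(u-Qv)+(Qv-c').
\]
Let $\chi=1\wedge\kappa\sigma$, so that $\chi\le1$ and $\EE_z[\chi]\le w(z)$. By the estimates above, each of the five terms on the right has norm at most $\Delta$ for $\bE[\chi|\cdot|^2]^{1/2}$. Therefore
\begin{equation}\label{eq:high}
\xi\sqrt{\mathrm{var}_\kappa(s_0)}\le5\Delta .
\end{equation}

\emph{Second bound on $\xi$.} Since $\pi(u)=\pi(v)$, integrating $u=\phi_sv+f$ gives $(s-1)\pi(\Lambda_sv)=-\pi(f)$. Thus
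\[
c\,\psi(s)=\pi\big(\Lambda_s(c-v)\big)-\frac{\pi(f)}{s-1}.
\]
By \eqref{eq:elem} and the Cauchy--Schwarz inequality, the right side has modulus at most $2\sqrt\kappa\,(\Delta/\kappa+\|f\|_*/|s-1|)$. By convexity, $|\psi(s)-\psi(s_0)|\le\psi(e^a)-1\le\beta(\psi(e^\kappa)-1)\le\beta$. Hence
\begin{equation}\label{eq:low}
\xi\big(|\psi(s_0)|-\beta\big)\le2\Delta+\frac{2\kappa\|f\|_*}{|s-1|}.
\end{equation}

\emph{Conclusion.} By definition, $\sqrt\eta\le|\psi(s_0)|+\sqrt{\mathrm{var}_\kappa(s_0)}$. Add \eqref{eq:high} and \eqref{eq:low}, and use \eqref{eq:Nxi} and $0<\sqrt\eta-\beta\le1$. This gives
\[
(\sqrt\eta-\beta)N\le15\Delta+\frac{4\kappa\|f\|_*}{|s-1|}.
\]
Now $15\Delta=0.45\sqrt\eta\,N$ and $\beta\le10^{-4}\sqrt\eta$. So $\sqrt\eta\,N/2\le4\kappa\|f\|_*/|s-1|$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:cheeger}}\label{app:cheeger}

Let $\delta=e^{-\kappa_0n/12}$ and $\sB=\{z\in\sC:p_n(z)\ge\delta\}$. By \eqref{eq:decay}, $\pi(\sB)\le L\delta^{11}$. Take $n$ so large that $L\delta^{11}<\delta^6$.

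We first show that $Q$ leaves every subset of $\sB$ quickly. Let $\sA\subset\sB$ with $\pi(\sA)>0$, and put $t=\ip{Q\one_\sA}{\one_\sA}/\pi(\sA)$. Choose the integer $k\ge2$ with $\delta^{6k}\le\pi(\sA)<\delta^{6(k-1)}$. In $G_{kn}$, keep only the paths made of $k$ excursions of length $n$ that all start in $\sA$. Jensen's inequality for the spectral measure of the positive operator $\one_\sA Q\one_\sA$ gives
\[
\ip{G_{kn}\one_\sA}{\one_\sA}\ge\delta^k\ip{(\one_\sA Q\one_\sA)^k\one_\sA}{\one_\sA}\ge(\delta t)^k\pi(\sA).
\]
By \eqref{eq:decay} and \eqref{eq:corr}, the left side is at most $\pi(\sA)^2+2L\delta^{12k}\le L'\pi(\sA)^2$, where $L'=1+2L$. So $(\delta t)^k\le L'\delta^{6(k-1)}\le L'\delta^{3k}$, and therefore
\begin{equation}\label{eq:expansion}
\ip{Q\one_\sA}{\one_\sA}\le L'\delta^2\pi(\sA)\qquad\text{for all measurable }\sA\subset\sB .
\end{equation}

Next, let $f\in H$ be nonnegative and vanish off $\sB$, and put $J(\rd z,\rd z')=\pi(\rd z)Q(z,\rd z')$. Integrating \eqref{eq:expansion} over the level sets of $f^2$ gives $\int(f(z)\wedge f(z'))^2\,\rd J\le L'\delta^2\|f\|^2$. Also $\int(f(z)\vee f(z'))^2\,\rd J\le2\|f\|^2$. The product $f(z)f(z')$ is the product of the minimum and the maximum, so the Cauchy--Schwarz inequality gives $\ip{Qf}f\le\sqrt{2L'}\,\delta\|f\|^2$. The operator $\one_\sB Q\one_\sB$ is self-adjoint and preserves nonnegative functions. Hence its norm is at most $\sqrt{2L'}\,\delta$.

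Finally, $p_n\le\delta+\one_\sB$, so
\[
\|A_n\|\le\delta+\|Q^{1/2}\one_\sB Q^{1/2}\|=\delta+\|\one_\sB Q\one_\sB\|\le(1+\sqrt{2L'})\,\delta ,
\]
which proves the lemma. \qed

\end{document}
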